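# Variation Estimates for the Iterative PROX-Regularization of Ill-Posed Convex Problems in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaplan and Tichatschke proved strong convergence of a proximal method with successively approximated data. Among their hypotheses are summable square roots of the errors and strong convexity of the objective modulo a finite-dimensional subspace. We bound the $p$-variation of the iterates, $1\le p\le2$, by the initial distance and the errors. The estimate needs their approximation hypothesis, error sums small enough to keep the iterates in the ball where it holds, and a weaker curvature condition. Summable errors then give finite quadratic variation, hence strong convergence, and the original hypotheses give a path of finite length. Each error term has optimal order. For objectives that are Lipschitz on bounded sets, the curvature condition holds on all balls if and only if the estimate holds on all balls, uniformly in the constraint set and in added linear terms.

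**Key words.** Proximal point method, ill-posed convex problems, finite length, $p$-variation, semicoercive variational inequalities, semi-infinite programming.

**AMS Subject Classification.** Primary: 65K10; Secondary: 49J40, 90C25.

## 1. Introduction

We deal with the problem

$$J(u)\to\inf,\qquad u\in K_0, \tag{1}$$

in a real Hilbert space $V$. The functional $J:V\to\mathbb R$ is convex and continuous, $K_0$ is closed and convex, and the solution set $U^0$ is nonempty. We write $S_r(v)$ for the closed ball of radius $r$ about $v$, and

$$\rho(P,T)=\sup_{v\in P}\inf_{w\in T}\|v-w\|,\qquad \operatorname{Prox}_{G,F}a=\arg\min_{u\in G}\{F(u)+\|u-a\|^2\}.$$

For exact data in finite dimension the following is known (Daniilidis *et al.*, 2015, Theorem 4.17; in this form, Böhm and Daniilidis, 2020, Section 3.4).

**THEOREM 1.** *If $\dim V=n$ and $u^i=\operatorname{Prox}_{K_0,J}u^{i-1}$, then $\sum_i\|u^i-u^{i-1}\|\le C_n\,\rho(u^0,U^0)$, where $C_n$ depends only on $n$.*

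In infinite dimension the iterates converge weakly (Rockafellar, 1976), but not always strongly (Güler, 1991). Moreover, a numerical method replaces $J$ and $K_0$ by approximations that change from step to step. For such a method Kaplan and Tichatschke (1993, Theorem 2) obtained strong convergence. They assumed that the square roots of all errors are summable, that the approximate problems have almost optimal points in a fixed ball, and that $J$ is strongly convex modulo a fixed finite-dimensional subspace.

Theorem 2 below keeps their method and their approximation hypothesis. It dispenses with the almost optimal points, needs only summable errors with sufficiently small sums, and lets the degenerate directions of $J$ vary from point to point. Its conclusion is a bound for the $p$-variation of the iterates, which contains both their convergence statement and Theorem 1. Section 3 shows that the condition on $J$ is necessary for a bound that is uniform in the constraint set and in added linear terms. Section 4 gives applications and shows that the error terms cannot be improved.

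## 2. The Iterative Process and Its Variation

Let $J_i:V\to\mathbb R$ be convex and continuous, and let $K_i\subset V$ be nonempty, closed and convex. Starting from $u^0\in V$, consider the process

$$\bar u^i=\operatorname{Prox}_{K_i,J_i}u^{i-1},\qquad \|u^i-\bar u^i\|\le\frac{\varepsilon_i}{2}\qquad(i=1,2,\dots). \tag{2}$$

The gradient test of Kaplan and Tichatschke with tolerance $\varepsilon_i$ implies (2), because the gradient of the regularized functional is strongly monotone with modulus 2.

Fix $r>0$ and put

$$Q_i=K_i\cap S_r(0),\qquad U_r=U^0\cap S_r(0),\qquad q^i=\operatorname{Prox}_{Q_0,J}u^{i-1}.$$

We split their approximation hypothesis into two parts.

**ASSUMPTION A.** *The set $U_r$ is nonempty, $J$ is Lipschitz on $S_r(0)$ with a constant $\nu>0$, and for all $i\ge1$*

$$\sup_{S_r(0)}|J-J_i|\le\sigma_i,\qquad \rho(Q_i,Q_0)\le\varphi_i,\qquad \rho(U_r,Q_i)\le\varphi_i. \tag{3}$$

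**ASSUMPTION B.** *$\rho(q^l,Q_i)\le\varphi_i$ for all $i,l\ge1$.*

Other points of $Q_0$ need not be approximated. Their condition on the objective reads as follows.

**CONDITION (∗).** There are $\delta>0$ and an orthogonal projector $P$ onto a subspace of finite codimension such that $J(u)-J(v)\ge(j,u-v)+\delta\|P(u-v)\|^2$ for all $u,v\in V$ and $j\in\partial J(v)$.

We replace it by a condition in which no subspace is distinguished.

**CONDITION (∗∗).** There are an integer $m\ge1$ and $\delta>0$ with the following property. For all $u\in S_r(0)$ and $t\in(0,r]$, every $m$-dimensional subspace of $V$ contains a vector $v$ such that

$$\|v\|=t,\qquad J(u+v)+J(u-v)-2J(u)\ge\delta t^2. \tag{4}$$

Condition (∗) with codimension $d$ implies (∗∗) with $m=d+1$, since every subspace of that dimension meets the range of $P$ nontrivially. If $\dim V=n$, then (∗∗) holds vacuously with $m=n+1$. Adding a convex functional to $J$ preserves (∗∗) and its constants.

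We use the notation

$$\mu_i=2\sigma_i+2\nu\varphi_i+\varphi_i^2,\qquad \eta_i=2\sigma_i+(2\nu+8r)\varphi_i,$$

$$\operatorname{Var}_p\{u^i\}=\sup_{n}\ \sup_{0=i_0<\dots<i_n}\Big(\sum_{k=1}^n\|u^{i_k}-u^{i_{k-1}}\|^p\Big)^{1/p}.$$

Thus $\operatorname{Var}_1$ is the length of the path. A sequence of finite $p$-variation is a Cauchy sequence.

**THEOREM 2.** *Let Assumption A hold, and suppose that for some $z\in U^0$*

$$\|z\|+\|u^0-z\|+\Big(\sum_{i=1}^\infty\mu_i\Big)^{1/2}+\frac12\sum_{i=1}^\infty\varepsilon_i<r. \tag{5}$$

(a) *The process (2) satisfies $\|u^i\|<r$ and $\|\bar u^i\|<r$. The sequence $\{u^i\}$ converges weakly to some $u^*\in U^0$, and $J(u^i)\to J(u^*)$.*

(b) *Let Assumption B and Condition (∗∗) hold as well. Then, for every $p\in[1,2]$,*

$$\operatorname{Var}_p\{u^i\}\le C\Big[\|u^0-z\|+\Big(\sum_{i=1}^\infty\eta_i^{p/2}\Big)^{1/p}+\sum_{i=1}^\infty\varepsilon_i\Big], \tag{6}$$

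*where $C$ depends only on $m$ and $\delta$. In particular, $\operatorname{Var}_2\{u^i\}<\infty$ and $\|u^i-u^*\|\to0$. If in addition $\sum(\sigma_i^{1/2}+\varphi_i^{1/2})<\infty$, then $\sum\|u^i-u^{i-1}\|<\infty$.*

Three lemmas prepare the proof. We repeatedly use the optimality condition for $b=\operatorname{Prox}_{G,F}a$:

$$F(b)-F(v)\le2(b-a,v-b)=\|a-v\|^2-\|b-v\|^2-\|a-b\|^2\qquad(v\in G). \tag{7}$$

**LEMMA 1.** *Let Assumption A hold and let $a=u^{i-1}\in S_r(0)$. Put $b=\operatorname{Prox}_{Q_i,J_i}a$, and let $b'$ be the projection of $b$ onto $Q_0$. If $y\in Q_0$ and $\rho(y,Q_i)\le\varphi_i$, then*

$$J(b')-J(y)+\|b-y\|^2\le\|a-y\|^2+\mu_i, \tag{8}$$

$$J(q^i)-J(y)+\|b-y\|^2+\|b-q^i\|^2+\|a-q^i\|^2\le\|a-y\|^2+\eta_i. \tag{9}$$

*Proof.* Let $y'$ be the projection of $y$ onto $Q_i$. By (7),

$$J_i(b)-J_i(y')\le2(b-a,y-b)+2\varphi_i\|a-b\|.$$

Since $\|b-b'\|\le\varphi_i$ and $\|y-y'\|\le\varphi_i$, it follows that

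$$J(b')-J(y)\le\|a-y\|^2-\|b-y\|^2-\|a-b\|^2+2\varphi_i\|a-b\|+2\sigma_i+2\nu\varphi_i. \tag{10}$$

This gives (8), because $2\varphi_it-t^2\le\varphi_i^2$. Applying (7) to $q^i$ with $v=b'$, we get

$$J(q^i)-J(b')\le\|a-b\|^2-\|b-q^i\|^2-\|a-q^i\|^2+2\varphi_i\|a-q^i\|.$$

Add this to (10). Both $\|a-b\|$ and $\|a-q^i\|$ are at most $2r$, so (9) follows. ∎

In the next two lemmas, $N=49^m$ and $\kappa=(24m)^{-m}$.

**LEMMA 2.** *Let $x,y,z^1,\dots,z^N\in V$, $t_j=\|z^j-x\|$ and $\ell=\min_jt_j>0$. Suppose that*

$$\|x-y\|\le\frac{\ell}{20},\qquad \big|\,\|z^j-z^i\|-t_i\,\big|\le\frac{t_j}{30}\quad(i<j). \tag{11}$$

*Then $\operatorname{conv}\{y,z^1,\dots,z^N\}\cap S_{2\ell}(y)$ contains an $m$-dimensional ball of radius $\kappa\ell$.*

*Proof.* For $i<j$ we have $t_j\le t_i+\|z^j-z^i\|\le2t_i+t_j/30$, so $t_j<\frac94t_i$. Hence any three indices include a pair $i<j$ with $t_j\le\frac32t_i$. For such a pair the unit vectors $n^j=(z^j-x)/t_j$ satisfy

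$$t_i-\frac{t_j}{30}\le\|z^j-z^i\|\le|t_i-t_j|+\min\{t_i,t_j\}\,\|n^i-n^j\|.$$

Thus $\|n^i-n^j\|\ge\frac{29}{30}$ if $t_j\le t_i$, and $\|n^i-n^j\|\ge2-\frac{31}{30}\cdot\frac32=\frac9{20}$ otherwise.

Put $v^j=(z^j-y)/t_j$. Then $\|v^j-n^j\|\le\frac1{20}$, so $\|v^j\|\le2$, and the above pair has $\|v^i-v^j\|\ge\frac7{20}>\frac13$. Consequently a ball of radius $\frac16$ contains $v^j$ for at most two indices $j$.

Let $F$ be a subspace of dimension less than $m$. By comparison of volumes, $F\cap S_2(0)$ has a $\frac1{12}$-net of at most $49^{m-1}$ points. Since $N>2\cdot49^{m-1}$, some $v^j$ has distance greater than $\frac1{12}$ from $F$. We can therefore select $v^{j_1},\dots,v^{j_m}$, each at distance greater than $\frac1{12}$ from the span of its predecessors.

Define $T\lambda=\sum_l\lambda_lv^{j_l}$ for $\lambda\in\mathbb R^m$. The singular values of $T$ have product at least $12^{-m}$, and each is at most $2m$. So the smallest is at least $12^{-m}(2m)^{1-m}=2m\kappa$.

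The simplex $\Sigma=\{\lambda\ge0:\sum\lambda_l\le1\}$ contains a ball of radius $1/(2m)$. Hence $y+\ell\,T\Sigma$ contains an $m$-dimensional ball of radius $\kappa\ell$. Its vertices lie on the segments $[y,z^j]$ and in $S_{2\ell}(y)$. ∎

The following lemma is the main step. It does not assume that the values $J(y^k)$ decrease.

**LEMMA 3.** *Let (∗∗) hold, let $1\le p\le2$, and let $G\subset S_r(0)$ be convex. Suppose that points $x^0,\dots,x^n\in V$, $y^1,\dots,y^n\in G$ and numbers $s_k,\pi_k\ge0$ satisfy, for $1\le k,l\le n$,*

(i) $\|x^k-y^k\|^p\le\pi_k$;

(ii) $(\|x^k-y^l\|^2+s_k^2)^{p/2}\le\|x^{k-1}-y^l\|^p+\pi_k$ *whenever* $J(y^l)\le J(y^k)$;

(iii) $J(v)\ge J(y^k)-2s_k\|v-y^k\|$ *for all* $v\in G$.

*Then, with $\Delta=\max_l\|x^0-y^l\|$ and a constant $L=L(m,\delta)\ge1$,*

$$\sum_{k=1}^n\|x^k-x^{k-1}\|^p\le L\Big(\Delta^p+\sum_{k=1}^n\pi_k\Big).$$

*Proof.* Put $\theta=\min\{1/60,(\delta\kappa^2/25)^2\}$. All intervals below consist of integers. For $w\in\mathbb R^n$, the symbols $w(\alpha,\beta]$ and $w[\alpha,\beta]$ denote the sums of $w_k$ over these intervals.

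*Step 1: partitions and weights.* We construct successively finer partitions $\mathcal P_0,\dots,\mathcal P_N$ of $(0,n]$ into blocks, and vectors $w^0\le\dots\le w^N$. We start with $\mathcal P_0=\{(0,n]\}$ and $w^0=\pi$.

To obtain $\mathcal P_j$, cut each block $(\alpha_0,\beta_0]\in\mathcal P_{j-1}$ from right to left. Begin with $\beta=\beta_0$, and let $\alpha$ be the largest index with $\alpha_0<\alpha<\beta$ and

$$\theta^p\|x^\alpha-y^\beta\|^p\le w^{j-1}[\alpha,\beta].$$

Declare $(\alpha,\beta]$ a *regular* block and continue with $\alpha$ in place of $\beta$. When no such index exists, finish with the *remainder* block $(\alpha_0,\beta]$. Every block $(\alpha,\beta]\in\mathcal P_j$, of either kind, satisfies

$$w^{j-1}[k,\beta]<\theta^p\|x^k-y^\beta\|^p\qquad(\alpha<k<\beta). \tag{12}$$

It also satisfies

$$J(y^\beta)\le J(y^k)\qquad(\alpha<k\le\beta). \tag{13}$$

Indeed, suppose the minimum of $J(y^k)$ over the block is attained at some $k<\beta$. Then (i) and (ii) give $\|x^\beta-y^k\|^p\le\pi[k,\beta]$. Using (i) twice more, we get $\|x^k-y^\beta\|\le3\,\pi[k,\beta]^{1/p}$. This contradicts (12), since $\pi\le w^{j-1}$ and $3\theta<1$.

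For $k\in(\alpha,\beta]$ define

$$d^j_k=\|x^{k-1}-y^\beta\|^p-\|x^k-y^\beta\|^p+\pi_k,\qquad w^j_k=w^{j-1}_k+d^j_k.$$

By (ii) and (13), $d^j_k\ge0$. Summation gives

$$\|x^k-y^\beta\|^p-\|x^l-y^\beta\|^p=d^j(k,l]-\pi(k,l]\qquad(\alpha\le k\le l\le\beta). \tag{14}$$

Taking $l=\beta$ and using (i), we obtain

$$\|x^k-y^\beta\|^p\le w^j(\alpha,\beta]\qquad(\alpha\le k\le\beta). \tag{15}$$

*Step 2: the total weight.* Let $W_j=w^j(0,n]$. By (14),

$$W_j\le W_{j-1}+W_0+\sum_{(\alpha,\beta]\in\mathcal P_j}\|x^\alpha-y^\beta\|^p.$$

The regular blocks contribute at most $2\theta^{-2}W_{j-1}$ to the last sum, because the intervals $[\alpha,\beta]$ cover no index more than twice.

For $j=1$ the only remainder block contributes at most $\Delta^p$. For $j\ge2$ let $(\alpha_0,\beta]$ be the remainder of $(\alpha_0,\beta_0]$. Then (15) at level $j-1$ and (i) give

$$\|x^{\alpha_0}-y^\beta\|\le\|x^{\alpha_0}-y^{\beta_0}\|+\|y^{\beta_0}-x^\beta\|+\|x^\beta-y^\beta\|\le3\,w^{j-1}(\alpha_0,\beta_0]^{1/p}.$$

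So the remainder blocks contribute at most $9W_{j-1}$. Altogether,

$$W_N\le(11+2\theta^{-2})^N(\Delta^p+W_0).$$

The lemma follows, with $L=\theta^{-2}(11+2\theta^{-2})^N$, once we show that

$$\theta^p\|x^k-x^{k-1}\|^p\le w^N_k\qquad(1\le k\le n). \tag{16}$$

*Step 3: proof of (16).* Suppose that $w^N_k<(\theta S)^p$ for some $k$, where $S=\|x^k-x^{k-1}\|$. For $1\le j\le N$ let $\beta_j$ be the right end of the block of $\mathcal P_j$ containing $k$. Thus $k\le\beta_N\le\dots\le\beta_1$. Put

$$z^j=y^{\beta_j},\qquad t_j=\|z^j-x^k\|,\qquad \ell=\min_jt_j.$$

We have $\|x^{k-1}-z^j\|^p\le t_j^p+d^j_k\le(t_j+\theta S)^p$. Hence $S\le2t_j+\theta S$ for every $j$, and so $0<S\le3\ell$. Therefore

$$\pi_k+d^j_k\le w^N_k<(3\theta\ell)^p.$$

By (i), $\|x^k-y^k\|<3\theta\ell\le\ell/20$. In particular $z^j\ne y^k$, so $\beta_j>k$ for all $j$. For an index $j$ with $t_j=\ell$, (ii) and (13) give

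$$(\ell^2+s_k^2)^{p/2}\le\ell^p+d^j_k\le(1+3\theta)^p\ell^p,$$

whence

$$s_k\le3\sqrt\theta\,\ell. \tag{17}$$

Now let $i<j$. Apply (14) at level $i$ with $l=\beta_j$, and then (12) at level $j$:

$$\big|\,t_i^p-\|x^{\beta_j}-z^i\|^p\,\big|\le(d^i+\pi)(k,\beta_j]\le w^{j-1}[k,\beta_j]<(\theta t_j)^p.$$

Likewise $\|x^{\beta_j}-z^j\|^p\le\pi_{\beta_j}<(\theta t_j)^p$. Since $|a-b|^p\le|a^p-b^p|$ for $a,b\ge0$, we conclude that

$$\big|\,\|z^j-z^i\|-t_i\,\big|\le2\theta t_j\le t_j/30.$$

Thus (11) holds with $x=x^k$ and $y=y^k$. The ball given by Lemma 2 lies in $G\subset S_r(0)$. By (13), convexity and (iii), on this ball

$$J(y^k)-4s_k\ell\le J\le J(y^k).$$

Let $c$ be its centre. For every point $c+v$ of the ball, (17) yields

$$J(c+v)+J(c-v)-2J(c)\le8s_k\ell\le24\sqrt\theta\,\ell^2<\delta(\kappa\ell)^2.$$

This contradicts (∗∗) with $t=\kappa\ell\le r$. ∎

*Proof of Theorem 2.* (a) Put

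$$R_i=\Big(\|u^0-z\|^2+\sum_{l\le i}\mu_l\Big)^{1/2}+\frac12\sum_{l\le i}\varepsilon_l.$$

By (5), $\|z\|+R_i<r$. We show by induction that

$$\|u^i-z\|\le R_i. \tag{18}$$

Assume this for $i-1$, and let $b$ be as in Lemma 1. By (8) with $y=z$,

$$\|b-z\|\le(R_{i-1}^2+\mu_i)^{1/2}\le R_i-\varepsilon_i/2.$$

So $b$ is interior to $S_r(0)$. It is therefore a local, and by convexity a global, minimizer of $J_i+\|\cdot-u^{i-1}\|^2$ on $K_i$. Hence $b=\bar u^i$, and (18) and the norm bounds follow.

Let $b^i$ be the projection of $\bar u^i$ onto $Q_0$. For every $v\in U_r$, (8) and (2) give

$$J(b^i)-J(v)+\|u^i-v\|^2\le\|u^{i-1}-v\|^2+\mu_i+2r\varepsilon_i.$$

Here $J(b^i)\ge J(v)$ and the errors are summable. Hence $\lim\|u^i-v\|$ exists and $J(b^i)\to J(v)$.

Also $\|u^i-b^i\|\le\varphi_i+\varepsilon_i/2\to0$. So $J(u^i)\to J(v)$, and all weak cluster points of $\{u^i\}$ lie in $U_r$. Finally, we use the argument of Opial (1967). For two cluster points $v,v'$ the sequence $\|u^i-v\|^2-\|u^i-v'\|^2$ converges. Hence so does $(u^i,v-v')$, which forces $v=v'$.

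(b) Let $D$ be the bracket in (6). We may assume $D<\infty$. Since $\varphi_i<r$, we have $\mu_i\le\eta_i$, and (18) gives $\|u^i-z\|\le D$. In particular we may assume $D>0$. By (7), also $\|q^i-z\|\le\|u^{i-1}-z\|\le D$.

Put $\omega_i=\eta_i^{p/2}+3D^{p-1}\varepsilon_i$, so that $\sum\omega_i\le4D^p$. For $0\le t\le2D$,

$$\big[(t^2+\eta_i)^{1/2}+\varepsilon_i/2\big]^p\le(t^2+\eta_i)^{p/2}+p(3D)^{p-1}\varepsilon_i/2\le t^p+\omega_i. \tag{19}$$

The first inequality is the mean value theorem, the bracket being at most $3D$.

By Assumption B we may take $y=q^l$ in (9). For $l=i$ this gives $\|\bar u^i-q^i\|^2\le\eta_i$. Combining (9) with (2) and (19), we obtain

$$\|u^i-q^i\|^p\le\omega_i, \tag{20}$$

$$\big(\|u^i-q^l\|^2+\|u^{i-1}-q^i\|^2\big)^{p/2}\le\|u^{i-1}-q^l\|^p+\omega_i\quad\text{if }J(q^l)\le J(q^i). \tag{21}$$

Fix $0=i_0<\dots<i_n$. Let $l_k$ minimize $J(q^i)$ over $i_{k-1}<i\le i_k$, and set

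$$x^k=u^{i_k},\qquad y^k=q^{l_k},\qquad s_k=\|u^{l_k-1}-q^{l_k}\|,\qquad \pi_k=\omega(i_{k-1},i_k].$$

We check the hypotheses of Lemma 3 with $G=Q_0$. Property (iii) follows from (7). Property (i) follows from (20) at $i=l_k$ and (21) at $l_k<i\le i_k$.

For (ii), let $y=y^l$ with $J(y)\le J(y^k)$. Then (21) applies to $y$ for all $i\in(i_{k-1},i_k]$. The function $g(\tau)=(\tau^{2/p}+s_k^2)^{p/2}$ is the $\ell^{2/p}$-norm of $(\tau,s_k^p)$, so it is nondecreasing and 1-Lipschitz for $\tau\ge0$. Therefore

$$g(\|x^k-y\|^p)\le g(\|u^{l_k}-y\|^p)+\omega(l_k,i_k]\le\|u^{l_k-1}-y\|^p+\omega[l_k,i_k]\le\|x^{k-1}-y\|^p+\pi_k.$$

Lemma 3, with $\Delta\le2D$, now gives $\sum_k\|u^{i_k}-u^{i_{k-1}}\|^p\le8LD^p$. This proves (6) with $C=8L$. By (5), $\sum\eta_i<\infty$, and the remaining assertions are the cases $p=2$ and $p=1$. ∎

**REMARK 1.** Theorem 2 of Kaplan and Tichatschke (1993) assumes A and B, and that each $Q_i$ contains a point where $J$ exceeds $\inf_{K_i}J$ by at most $2\nu\delta_i$. For some $r'\le r$ it requires a solution $z$ with $\|z\|\le r'/8$, a starting point with $\|u^0\|\le r'/4$, and

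$$\sum_i\Big[\big(2\nu(\varphi_i+\delta_i)+2\sigma_i\big)^{1/2}+2\varphi_i+\frac{\varepsilon_i}2\Big]<\frac{r'}2,\qquad \sum_i\varepsilon_i^{1/2}<\infty.$$

These hypotheses imply (5), since $\|z\|+\|u^0-z\|\le r'/2$ and $(\sum\mu_i)^{1/2}\le\sum[(2\nu\varphi_i+2\sigma_i)^{1/2}+\varphi_i]$. They also imply $\sum\eta_i^{1/2}<\infty$. So whenever that theorem gives strong convergence, the path has finite length.

**REMARK 2.** Part (a) uses the standard quasi-Fejér technique. For related convergence results see Correa and Lemaréchal (1993), Cominetti (1997), Kaplan and Tichatschke (2002) and, in continuous time, Attouch *et al.* (2018). Under (∗), part (a) already implies strong convergence without Assumption B: it gives $P(u^i-u^*)\to0$, and $I-P$ has finite rank. The contribution of the present paper is the estimate (6) and its converse.

**REMARK 3.** Theorem 1 rests on the fact that exact proximal sequences are self-contracted, and on the mean width argument of Manselli and Pucci (1991). The iterates (2) need not be self-contracted. Almost isosceles configurations like (11) were extracted from long self-contracted sequences by Zolotov (2018, Lemma 11), who excluded large sets with small angles through the geometry of the ambient space. Here the ambient space gives no such obstruction, and the curvature of $J$ is used instead. The nested partitions of Lemma 3 serve to absorb the errors and to treat $p>1$. Our constant is doubly exponential in $m$, so for exact data in finite dimension it is worse than the known ones.

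In Hilbert space, finite length is usually derived from a Kurdyka–Łojasiewicz inequality. That inequality can fail for convex functions even in the plane (Bolte *et al.*, 2010), where (∗∗) always holds.

## 3. Necessity of the Curvature Condition

The constant in (6) does not depend on $K_0$, and it is unchanged when $J$ is replaced by $J^f=J-(f,\cdot)$ with $f\in V$. This uniformity forces (∗∗).

**THEOREM 3.** *There is an absolute constant $\gamma>0$ with the following property. Let $J$ violate (∗∗) for the radius $r$, and let $k\ge2$. Then there exist $f\in V$, a closed convex set $K_0\subset S_{2r}(0)$, a minimizer $z\in S_r(0)$ of $J^f$ on $K_0$, and $u^0\in K_0$ with $0<\|u^0-z\|\le r$, such that $k$ of the exact iterates $u^i=\operatorname{Prox}_{K_0,J^f}u^{i-1}$ have mutual distances at least $\gamma\|u^0-z\|$.*

**COROLLARY.** *Let $J$ be Lipschitz on bounded sets, and fix $p\in[1,2]$. The following statements are equivalent.*

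(a) *$J$ satisfies (∗∗) for every $r>0$, with constants that may depend on $r$.*

(b) *For every $r>0$ there is a constant $C$ such that (6) holds for all objectives $J^f$, all sets $K_0$, and all processes (2) satisfying Assumptions A, B and (5).*

We first construct a model with a linear objective. A spiral through successive coordinate planes is the device behind the examples of Baillon (1978) and Hundal (2004). The idea of fitting a convex problem to a prescribed self-contracted path appears in Durand-Cartagena and Lemenant (2019).

**LEMMA 4.** *There are $\lambda>0$ and integers $0=i_1<i_2<\dots$ with the following property. For every orthonormal sequence $e^0,e^1,\dots$ there exist a closed convex set $G$ with $0\in G\subset S_1(0)$ and points $x^i\in G$ with $x^0\ne0$, such that*

(a) *$(e^0,x)\ge0$ on $G$, and $x^i$ is the projection of $x^{i-1}-e^0$ onto $G$;*

(b) *$x^i\in\operatorname{conv}\{0,e^0,\dots,e^k\}$ for $i\le i_k$;*

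(c) *$\|x^{i_k}-x^{i_l}\|\ge\sqrt2\,\lambda$ for $k\ne l$.*

*Proof.* For each $j\ge1$ divide the quarter circle from $e^j$ to $e^{j+1}$ into $2^j$ equal arcs. Let $\xi^0=e^1,\xi^1,\dots$ be all the division points in order, and let $\alpha_n$ be the angle between $\xi^n$ and $\xi^{n+1}$. Put

$$\lambda_0=\tfrac12,\qquad \lambda_{n+1}=\lambda_n\cos^2\alpha_n,\qquad w^n=\lambda_n\xi^n,\qquad d^n=w^{n+1}-w^n.$$

Since $\alpha_n\le\pi/4$ and $\sum\alpha_n^2<\infty$, the $\lambda_n$ decrease strictly to some $\lambda>0$. Also $0<\|d^n\|\le1$.

Let $\tau^n$ be the forward unit tangent at $\xi^{n+1}$ of the arc from $\xi^n$ to $\xi^{n+1}$. Then

$$d^n=\lambda_n\sin\alpha_n\,\tau^n-b_n\xi^{n+1},\qquad b_n=\lambda_n\cos\alpha_n(1-\cos\alpha_n)>0.$$

For $l>n$ we have $(\tau^n,\xi^l)\ge0$. This is clear on the same quarter circle, say the $j$th. Points of later circles are orthogonal to $e^j$ and have nonnegative coordinates, so it holds for them too. Hence

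$$(d^n,w^l-w^{n+1})\ge c_n:=b_n(\lambda_{n+1}-\lambda_{n+2})>0\qquad(l\ge n+2). \tag{22}$$

Put $N_0=16$. Given $N_n$, the intermediate value theorem provides $g_n\in(0,2/N_n]$ with $N_ng_n=\|d^n\|^2+g_n^2$. Choose an integer

$$N_{n+1}\ge\max\{2N_n,\ 4N_n/c_n,\ 4/g_n\}.$$

Set

$$H_n=\sum_{l\ge n}g_l\le\frac4{N_n},\qquad a^n=w^n+H_ne^0,\qquad G=\overline{\operatorname{conv}}\{a^n:n\ge0\}.$$

The coordinates of $a^n$ are nonnegative, with sum at most $\frac{\sqrt2}2+\frac14<1$. Moreover $a^n\to0$ weakly, so $0\in G$.

The vector $\zeta^n=e^0+(a^{n+1}-a^n)/N_n$ is orthogonal to $a^{n+1}-a^n=d^n-g_ne^0$, by the choice of $g_n$. For $l\ge n+2$, (22) gives

$$(\zeta^n,a^l-a^{n+1})\ge H_l-H_{n+1}+\frac{c_n+g_n(H_{n+1}-H_l)}{N_n}\ge\frac{c_n}{N_n}-H_{n+1}\ge0.$$

For $l<n$ we have $(\zeta^n,a^l-a^{n+1})\ge g_{n-1}-4/N_n\ge0$. Thus every point $x$ of the edge $[a^n,a^{n+1}]$ minimizes $(\zeta^n,\cdot)$ on $G$, and so it is the projection of $x-\zeta^n$ onto $G$.

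Let $x^0=a^0,x^1,\dots$ run through the polygon $a^0,a^1,\dots$, taking $N_n$ equal steps on the $n$th edge. For a step on that edge, $x^i-\zeta^n=x^{i-1}-e^0$. This proves (a). Let $i_k$ be the time at which the vertex $a^n$ with $\xi^n=e^k$ is reached. Then (b) and (c) follow from the form of the vertices. ∎

*Proof of Theorem 3.* Since (∗∗) fails, $V$ has infinite dimension. We use the failure with $m=k+1$ and $\delta=\lambda^2/(4i_k)$. It provides $z\in S_r(0)$, $t\in(0,r]$ and orthonormal vectors $e^0,\dots,e^k$ with

$$J(z+te^l)+J(z-te^l)-2J(z)<\delta t^2\qquad(0\le l\le k).$$

Take $j\in\partial J(z)$ and put $R(u)=J(u)-J(z)-(j,u-z)$. This functional is convex and nonnegative, $R(z)=0$, and $R(z+te^l)<\delta t^2$ for $l\le k$.

Extend $e^0,\dots,e^k$ to an orthonormal sequence and apply Lemma 4. Define

$$K_0=z+tG,\qquad f=j-2te^0,\qquad y^i=z+tx^i,\qquad u^0=y^0.$$

Up to a constant, $J^f=R+\Lambda$, where $\Lambda(u)=2t(e^0,u)$. Both summands attain their minimum over $K_0$ at $z$. By Lemma 4(a), $y^i=\operatorname{Prox}_{K_0,\Lambda}y^{i-1}$. By Lemma 4(b), $R(y^i)\le\delta t^2$ for $i\le i_k$.

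Write (7) for $u^i$ with $v=y^i$ and for $y^i$ with $v=u^i$, and add. With $v^i=u^i-y^i$ this gives

$$R(u^i)-R(y^i)\le2(v^{i-1}-v^i,v^i)\le\|v^{i-1}\|^2-\|v^i\|^2.$$

Hence $\|v^i\|^2\le i_k\delta t^2=(\lambda t/2)^2$ for $i\le i_k$. By Lemma 4(c), the points $u^{i_1},\dots,u^{i_k}$ have mutual distances at least $(\sqrt2-1)\lambda t$. Since $0<\|u^0-z\|\le t$, we may take $\gamma=(\sqrt2-1)\lambda$. ∎

*Proof of the Corollary.* Theorem 2 shows that (a) implies (b). Suppose (∗∗) fails for some $r$. The processes of Theorem 3 satisfy A, B and (5) for the radius $3r$, with zero errors. They have $\operatorname{Var}_p\{u^i\}\ge\gamma(k-1)^{1/p}\|u^0-z\|$, where $k$ is arbitrary. So (b) fails. ∎

**REMARK 4.** Bolte *et al.* (2010) record as open the characterization of convex functions whose subgradient curves have bounded length. The Corollary settles a uniform version of this question for the proximal process. It does not say that (∗∗) is necessary for a single trajectory to have finite length.

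## 4. Applications and Examples

Semicoercive variational inequalities lead to objectives

$$J(u)=\tfrac12a(u,u)+\Phi(u)-(f,u).$$

Here $\Phi$ is convex and continuous, for instance a friction term. The form $a$ is bounded, symmetric and nonnegative, with $a(v,v)\ge\delta\|v\|^2$ on a closed subspace of codimension $d$. Then (∗∗) holds with $m=d+1$. The constant $C$ in (6) is independent of the obstacle, the load, $\Phi$ and the meshes.

Suppose that $J_i=J$, that A and B hold with $\varphi_i=\hat ch_i$ for mesh sizes $h_i=h_1i^{-s}$, and that (5) is satisfied. The theorem of Kaplan and Tichatschke needs $s>2$. Theorem 2 gives strong convergence for $s>1$, and finite $p$-variation for every $p\in[1,2]$ with $p>2/s$.

For semi-infinite programs $V=\mathbb R^n$, so (∗∗) is automatic. Under a Slater condition and Lipschitz dependence of the constraints on the index, an $h_i$-grid gives Hausdorff distance $O(h_i)$ between $Q_i$ and $Q_0$ (Kaplan and Tichatschke, 1993, Theorem 4). Then A and B hold, and the same conclusions follow subject to (5).

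**EXAMPLE 1.** Minimize $-u_1$ subject to $u_2\ge0$ and $u_1\le tu_2$ for $t\in[0,1]$. Use $h_i$-grids that omit $t=0$. Every discretized problem is unbounded below, and Kaplan and Tichatschke (1993, Example 2) therefore modify the objective.

Assumptions A and B hold for every $r$, with $\nu=1$, $\sigma_i=0$ and $\varphi_i=rh_i$. If $\sum(h_i+\varepsilon_i)<\infty$ and $\sum h_i^2<1$, then (5) holds for large $r$. So the unmodified process converges from every starting point.

**EXAMPLE 2.** Let $J(u)=\|u\|$ and $\dim V=\infty$. This functional is affine on every ray from the origin, so (∗) fails, even on $S_r(0)$. But every plane contains a vector $v\perp u$ of norm $t$. For $\|u\|\le r$ and $t\le r$,

$$J(u+v)+J(u-v)-2J(u)=\frac{2t^2}{(\|u\|^2+t^2)^{1/2}+\|u\|}\ge\frac{2t^2}{3r}.$$

Thus (∗∗) holds with $m=2$.

**EXAMPLE 3.** Each error term in (6) is attained up to a constant factor, for every $p\in[1,2]$. Take $r=2$ and $u^0=z$. Let one of the sequences $\{\varepsilon_i\}$, $\{\sigma_i\}$, $\{\varphi_i\}$ be arbitrary with sum at most $1/20$, and let the other two vanish. All hypotheses of Theorem 2 hold in the following cases.

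(a) Let $V=K_i=\mathbb R$, $J_i=J=0$, $z=0$ and $u^i=u^{i-1}+\varepsilon_i/2$. Then $\operatorname{Var}_p\{u^i\}=\frac12\sum\varepsilon_i$.

(b) Let $V=K_i=\mathbb R$, $J(u)=u^2$ and $z=0$. With $q=u^{i-1}/2$ and $c=\pm\frac23\sigma_i^{1/2}$, put

$$J_i(u)=u^2+\max\{0,\ 2c^2-c(u-q)-(u-q)^2\}.$$

This is the maximum of $u^2$ and an affine function, and $0\le J_i-J\le\sigma_i$. One finds $\bar u^i=q+c/2$. For one of the two signs, $|u^i-u^{i-1}|\ge\frac13\sigma_i^{1/2}$. Hence

$$\operatorname{Var}_p\{u^i\}\ge\tfrac13\Big(\sum\sigma_i^{p/2}\Big)^{1/p}.$$

(c) Let $K_0$ be the unit disc in $\mathbb R^2$, $J_i(u)=J(u)=2u_2$ and $z=(0,-1)$. We choose $K_i\subset K_0$ inductively. The point $u^i$ is the projection of $w=u^{i-1}+z$ onto $K_i$, and (18) gives $\frac32\le\|w\|\le2$.

Define $\alpha,\beta\in[0,\pi/2)$ by $\cos\alpha=1-\varphi_i$ and $\sin\beta=\frac12\sin\alpha$. For a unit vector $g$ at angle $\beta$ to $w$, put

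$$K_i=\{u\in K_0:(u,g)\le\cos\alpha\}.$$

Then $\rho(K_0,K_i)\le\varphi_i$. The projection of $w$ onto the half-plane is $w-(\|w\|\cos\beta-\cos\alpha)g$. Its squared norm is $\cos^2\alpha+\|w\|^2\sin^2\beta\le1$, so it equals $u^i$. The two choices of $g$ give points at distance

$$2(\|w\|\cos\beta-\cos\alpha)\sin\beta\ge\cos\beta\sin\beta\ge\tfrac25\varphi_i^{1/2}$$

from each other. Choosing each time the one farther from $u^{i-1}$, we get

$$\operatorname{Var}_p\{u^i\}\ge\tfrac15\Big(\sum\varphi_i^{p/2}\Big)^{1/p}.$$

**REMARK 5.** By Example 3, summability of $\sigma_i^{1/2}$ and $\varphi_i^{1/2}$ is the exact threshold for guaranteeing finite length in Theorem 2(b). At the other end of the scale, summability of $\sigma_i$ cannot be dropped. Take $J=0$, $K_i=K_0=[-1,1]$, $r=2$ and $J_i(u)=\pm\sigma_iu/2$. If $\sum\sigma_i=\infty$, suitable signs drive the iterates from one endpoint to the other infinitely often.
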